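# Polynomial Generators for Generalized Engression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized engression model reads a discrete outcome off a latent vector generated from Gaussian noise. Linear generators give the probit models, and continuous generators are known to give every positive distribution. We ask how nonlinear the generator has to be, measured by its degree as a polynomial in the noise at a fixed covariate value. Consider $k$ binary labels or a ranking of $k$ items, with $N$ possible outcomes and $k$ large. With noise of unlimited dimension, approximating every distribution to a fixed total-variation error takes a degree between $\frac16\log N$ and $(\frac12+o(1))\log N$. With $m\ge\sqrt{\log N}$ noise coordinates, the degree is of order $m(N^{1/m}-1)$. Exact representation separates the two outcome types. For labels, the degree required is $2^{k/2}$, up to a factor polynomial in $k$. For rankings of four or more items, no finite degree represents all positive distributions.

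## 1 Introduction

The standard joint models for discrete outcomes apply a fixed rule to a Gaussian vector. Taking signs gives the multivariate probit (Ashford and Sowden, 1970), and sorting gives the ranking model of Thurstone (1927). The generalized engression models (GEMs) of Shen, Guo and Bach (2026) keep the rule, or link, $h$ and make the latent vector nonlinear in the noise:

$$Y=h\big(g(X,\varepsilon)+\sigma(X)\odot\eta\big),\qquad \varepsilon\sim\mathcal N(0,I_m),\quad \eta\sim\mathcal N(0,I_k).$$

Their Theorem 3 shows that, with $\sigma=0$ and $m=k$, a continuous generator $g$ represents a discrete outcome exactly, under positivity and continuity conditions. It asks only that each cell of the link have an interior, so it treats categorical variables, binary labels and rankings alike.

This paper determines how far "continuous" can be strengthened toward "linear". We take $g$ to be a polynomial in the noise and look for the least degree at which the model is universal. Degree is a suitable measure because the three links are unchanged when $g$ is multiplied by a positive constant, so that at $\sigma=0$ the size of its derivatives carries no information. Table 1 collects the answers.

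*Table 1. Least degree that serves all positive distributions, for large $k$. Approximation is to a fixed total-variation error. Entries give orders of magnitude. The first row is classical.*

| data type | approximate, any $m$ | approximate, $m=k$ | exact, any $m$ |
|---|---|---|---|
| categorical, $k$ classes | $1$ | $1$ | $1$ |
| multiple binary, $k$ labels | $k$ | $k$ | $2^{k/2}$, up to a power of $k$ |
| ranking of $k$ items | $k\log k$ | $k^2$ | infinite |

The main difficulty in the lower bounds is that the noise dimension is free. A quadratic generator in enough variables has more coefficients than there are outcomes, so counting parameters excludes nothing. We show that extra noise lowers the degree until $m$ is of the order of the logarithm of the number of outcomes, and gains at most a constant factor after that.

Section 2 reviews related work, and Section 3 fixes the setting. Sections 4 and 5 treat approximate and exact representation, and Section 6 lists what remains open. The appendix contains the proofs.

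## 2 Background

### 2.1 Lower bounds for generators

For continuous outcomes, Gaussian isoperimetry forces a generator of a multimodal distribution to have a large Lipschitz constant (Salmona et al., 2022; Issenhuth et al., 2023). Such bounds do not restrict the degree.

In complexity theory, Lovett and Viola (2012) showed that a sampler with low noise sensitivity cannot produce the uniform distribution on a good error-correcting code. Kane (2011) bounded the Gaussian noise sensitivity of the sign of a polynomial by restricting it to a random circle. Together these arguments give a lower bound of order $\sqrt k$ for $k$ labels, which is the best dimension-free bound we know how to extract from earlier work.

Polynomial samplers over the field with two elements have been studied more; see Khodabandeh and Shinkar (2026) and Zhong (2026) for recent lower bounds. The closest precedent for our Theorem 1(i) is the input reduction of Chattopadhyay, Goodman and Gurumukhani (2024), who shorten the seed of such a sampler and then take a union bound. Our Gaussian version uses the random linear substitution of Ghazi, Kamath and Raghavendra (2018).

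### 2.2 Crossing polynomials and rational approximation

Kontsevich observed that four real polynomials through a common point cannot be reordered arbitrarily as they pass through it; see Ghys (2013). This is the obstruction behind our result for rankings. We make it quantitative and dimension-free by combining Kane's circles with the Dirichlet-energy method for rational approximation (Gonchar, 1969). Our exact constructions use the rational approximation of a step due to Newman (1964), in the product form of Beigel, Reingold and Spielman (1995).

## 3 Polynomial generators

We fix the covariate value and drop it from the notation. A lower bound for one distribution applies to every conditional model that contains it. The constructions can be carried out at each covariate value, and we claim no regularity in the covariates.

The sign link is $h(z)=\operatorname{sign}(z)$, with $N=2^k$ outcomes. The ranking link is $h(z)_i=1+\#\{l:z_l>z_i\}$, with $N=k!$ outcomes. We set $\operatorname{sign}(0)=1$ and break ties in favor of the smaller index. Logarithms are natural, and $H=\log N$. For $g:\mathbb R^m\to\mathbb R^k$, let $P_g$ be the law of $h(g(\varepsilon))$. A law is *positive* if every outcome has positive probability.

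**Definition 1 (Universal degree).** For $\delta\in[0,1)$, let $D_m(\delta)$ be the least $d$ such that every positive law $Q$ satisfies $\operatorname{TV}(P_g,Q)\le\delta$ for some polynomial map $g:\mathbb R^m\to\mathbb R^k$ of total degree at most $d$. Let $D(\delta)$ be the same quantity when $m$ may be chosen freely for each $Q$. Either is infinite if there is no such $d$.

The definition takes $\sigma=0$, as in the universality theorems of Shen, Guo and Bach. The perturbation $\sigma\odot\eta$ is linear in $k$ further Gaussian coordinates, so our lower bounds on $D$ also hold for models that include it.

A categorical outcome, whose link selects the largest coordinate, needs only $g(\varepsilon)=b+\varepsilon$. Indeed, for positive $Q$ the function $\mathbb E\max_i(b_i+\varepsilon_i)-\sum_ib_iQ_i$ attains its minimum, and its gradient is $P_g-Q$. This is the inversion of choice probabilities associated with Hotz and Miller (1993). From now on, $h$ is the sign link or the ranking link.

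## 4 Approximate representation

### 4.1 Unlimited noise dimension

The first theorem locates the universal degree within an asymptotic factor of three. Below the lower limit, the error is close to its largest possible value.

**Theorem 1 (Approximate representation).** *For either link, the following hold as $k\to\infty$.*

*(i) For large $k$ there is a law $Q$ such that every polynomial generator of degree at most $H/6$, in any noise dimension, satisfies*
$$\operatorname{TV}(P_g,Q)\ge1-8N^{-1/100}.$$

*(ii) For fixed $\delta\in(0,1)$, we have $D(\delta)\le H/2+O(\sqrt H\log H)$.*

Positive laws are dense, so for fixed $\delta\in(0,1)$ and large $k$,
$$\tfrac16\log N<D(\delta)\le\big(\tfrac12+o(1)\big)\log N.$$

The law in (i) is uniform on a random set of outcomes. We restrict the generator to a random subspace of dimension about $3H$. The restriction need not preserve the law, but it still visits more outcomes than it has coefficients, and those outcomes cannot be concentrated on a random set. In (ii), each noise coordinate votes for one outcome, with a polynomial weight under which the largest coordinate outweighs all the others.

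### 4.2 Limited noise dimension

The next theorem gives the rate of exchange between degree and noise dimension.

**Theorem 2 (Degree and noise dimension).** *There are absolute constants $c,C>0$ with the following property. For either link, fixed $\delta\in(0,1)$, all sufficiently large $k$ and all $m\ge\sqrt H$,*
$$c\,m\big(N^{1/m}-1\big)\le D_m(\delta)\le C\,m\big(N^{1/m}-1\big).$$

For labels, the choice $m=k$ is therefore optimal up to a constant. For rankings it requires degree of order $k^2$, and the optimal order $k\log k$ is reached only when $m$ is at least of order $k\log k$.

## 5 Exact representation

### 5.1 Binary labels

Removing the last fraction of error makes the degree exponential, with an exponent that we can identify.

**Theorem 3 (Exact representation of labels).** *Consider the sign link with $k$ sufficiently large.*

*(i) There are a law $Q$ and a number $\delta_k>0$ such that $\operatorname{TV}(P_g,Q)\ge\delta_k$ for every polynomial generator of degree less than $2^{k/2}/30$, in any noise dimension.*

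*(ii) Every law on $\{-1,+1\}^k$, positive or not, equals $P_g$ for a polynomial $g:\mathbb R^k\to\mathbb R^k$ of degree at most $Ck^{5/2}(\log k)2^{k/2}$, where $C$ is an absolute constant.*

*In particular, $D(0)$ and $D_k(0)$ are both $2^{k/2+O(\log k)}$.*

Each irreducible factor of the generator flips a fixed set of labels when it changes sign. The law in (i) has about $\sqrt N$ outcomes, and no two pairs of them differ in the same set of labels, so about $\sqrt N$ factors are needed. Conversely, about $\sqrt N$ flips suffice to reach every outcome from the $\sqrt N$ most probable ones.

### 5.2 Rankings

For rankings the obstruction involves only four items. Let
$$F=(g_1-g_2)(g_2-g_3)(g_3-g_4),\qquad G=(g_2-g_4)(g_4-g_1)(g_1-g_3).$$
If $g_1>g_2>g_3>g_4$ with successive gaps $a,b,c$, then $|F|=abc$ and $|G|=(a+b)(b+c)(a+b+c)\ge8abc$. The order $g_2>g_4>g_1>g_3$ exchanges the two expressions. Thus
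$$|F/G|\le\tfrac18\ \text{ on }\ 1\succ2\succ3\succ4,\qquad |F/G|\ge8\ \text{ on }\ 2\succ4\succ1\succ3.\tag{1}$$
A rational function of bounded degree cannot pass between these two ranges arbitrarily fast.

**Theorem 4 (Exact representation of rankings).** *Consider the ranking link with $k\ge4$.*

*(i) Suppose that $Q$ puts items $1,\dots,4$ in each of the two relative orders in (1) with probability $1/2$. Then every polynomial generator of degree at most $d$, in any noise dimension, satisfies*
$$\operatorname{TV}(P_g,Q)\ge\tfrac1{36}e^{-86d}.$$

*(ii) Every law whose probabilities are all at least $p_0>0$ equals $P_g$ for a polynomial $g:\mathbb R\to\mathbb R^k$ of degree at most $CN\log N\log(1/p_0)$, where $C$ is an absolute constant.*

For $p_0\le1/N$, mix the law in (i) with the uniform law, giving the latter weight $Np_0$. The mixture has all probabilities at least $p_0$, and representing it exactly needs degree at least $\frac1{86}\log\frac1{36Np_0}$. Hence $D(0)=\infty$. For fixed $k$, the worst-case degree has order exactly $\log(1/p_0)$ as $p_0\to0$.

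## 6 Discussion

The results qualify the universality of GEMs in three ways.

(i) For approximation, a degree logarithmic in the number of outcomes is sufficient, and it is necessary however much noise is supplied.

(ii) For polynomial generators, the useful noise dimension is set by the logarithm of the number of outcomes. For rankings this exceeds the number of coordinates.

(iii) For exact representation the link is decisive: the degree is one, exponential or unbounded.

The results also determine depth for networks with activation $t\mapsto t^2$. With $\ell$ hidden layers of unrestricted width, such networks compute exactly the polynomials of degree at most $2^\ell$. They therefore need $\log_2\log N+O(1)$ layers for approximation and $k/2+O(\log k)$ layers for exact representation of labels. No depth represents all positive laws on rankings of four or more items. These statements do not apply to ReLU networks.

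Two gaps remain: the constant between $1/6$ and $1/2$ in Theorem 1, and the polynomial factor in Theorem 3. The hard law in Theorem 1 is random, and we do not have an explicit one that needs degree of order $\log N$. We have not treated ordinal or mixed-type outcomes.

## Appendix A. Proofs

### A.1 Three lemmas

Write $z_y=y$ for labels and $z_y=-y$ for rankings. Then $\|z_y\|_\infty\le k$, and
$$h(tz)=y\quad\text{whenever }t>0\text{ and }\|z-z_y\|_\infty<\tfrac12.\tag{2}$$

We also use the following fact. For a uniform unit vector $u\in\mathbb R^n$, $n\ge3$, the variable $|u_1|$ has density $c_n(1-t^2)^{(n-3)/2}$ on $[0,1]$, with $c_n\le n-1$.

**Lemma 1 (Random sets of outcomes).** *Fix $x_1,\dots,x_M\in\mathbb R^n$, $\alpha\in(0,1)$ and $\tau>0$. For $f:\mathbb R^n\to\mathbb R^k$, let $\nu_f$ be the empirical law of $h(f(x_1)),\dots,h(f(x_M))$. Let $\mathcal C$ contain each outcome independently with probability $\alpha$. Outside an event of probability at most*
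$$\exp\Big\{k^2\tbinom{n+d}{d}\log(3M)-4\alpha/\tau\Big\},$$
*every polynomial $f$ of degree at most $d$ satisfies $\sum_{y\in\mathcal C}\min\{\nu_f(y),\tau\}<6\alpha$.*

*Proof.* The value $h(f)$ is determined by the signs, in $\{-,0,+\}$, of at most $k^2$ scalar polynomials: the coordinates or their differences. The values of one such polynomial at the $M$ points are linear forms in its $r=\binom{n+d}d$ coefficients. By the standard count of faces in a hyperplane arrangement, they have at most $\sum_{i\le r}2^i\binom Mi\le(3M)^r$ sign patterns. So there are at most $(3M)^{k^2r}$ laws $\nu_f$.

For each of them, $W=\tau^{-1}\sum_{y\in\mathcal C}\min\{\nu_f(y),\tau\}$ is a sum of independent variables in $[0,1]$, with $\mathbb EW\le\alpha/\tau$. Hence $\mathbb Ee^W\le e^{(e-1)\alpha/\tau}$ and $\mathbb P(W\ge6\alpha/\tau)\le e^{-4\alpha/\tau}$. A union bound finishes the proof. ∎

**Lemma 2 (One term dominates).** *Let $\delta\in(0,1)$, $k\ge2$, $a>0$ and $B,\kappa\ge1$. Let $T$ be a random variable with $\tau=\mathbb P(|T|>a)\in(0,\frac12]$, and let $p$ be an even polynomial. Suppose that:*

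1. *$p(a)=1$, and $p$ is nondecreasing from $a$ to the essential supremum of $|T|$;*
2. *$\mathbb E[p(T)^2;|T|\le a]\le B\tau$;*
3. *given $|T|>a$, the variable $V=\operatorname{arcosh}(|T|/a)$ has a density bounded by $\kappa$.*

*Then there are an integer $M\ge1/\tau$ and an even polynomial $q$ of degree at most $\deg p+C_\delta\kappa\log(kB)$ with the following property. Let $T_1,\dots,T_M$ be independent copies of $T$, let $I$ maximize $|T_i|$, and let $y_1,\dots,y_M$ be any fixed outcomes. With probability at least $1-\delta$,*
$$|T_I|>a\quad\text{and}\quad h\Big(\sum_iq(T_i)z_{y_i}\Big)=y_I.$$

*Proof.* Let $\lambda=\log(5/\delta)$, $\Lambda=\lambda+1$ and $M=\lceil\lambda/\tau\rceil$, so that $\lambda\le M\tau\le\Lambda$. Let $\mathsf T_R$ be the Chebyshev polynomial of an even degree $R$, chosen below. Set
$$\tilde q(t)=p(t)\mathsf T_R(t/a),\qquad\mu=\mathbb E\big[\tilde q(T)\,\big|\,|T|\le a\big],\qquad q=\tilde q-\mu.$$
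Since $|\mathsf T_R|\le1$ on $[-1,1]$, we have $|\mu|\le\sqrt B$. The variable $q(T)\mathbf 1\{|T|\le a\}$ has mean zero and variance at most $B\tau$.

Call $i$ *large* if $|T_i|>a$, and let $s=\delta/(5\Lambda^2\kappa)$. Each of the following events fails with probability at most $\delta/5$.

- Some index is large. The failure probability is at most $e^{-\lambda}$.
- At most $5\Lambda/\delta$ indices are large, by Markov's inequality.
- The sum of $q(T_i)z_{y_i}$ over the other indices has norm at most $(5\Lambda Bk^3/\delta)^{1/2}$. Its mean squared norm is at most $\Lambda Bk^3$.
- Every large index has $V_i\ge s$. The failure probability is at most $\Lambda\kappa s$.
- Any two large indices have $|V_i-V_l|\ge s$. The failure probability is at most $\Lambda^2\kappa s$.

Suppose that all five hold. For large $i$ we have $\tilde q(T_i)=p(T_i)\cosh(RV_i)$. So the number $\omega=2e^{-Rs}\tilde q(T_I)$ is at least $1$, and $0<\tilde q(T_i)\le\omega$ for every large $i\ne I$. It follows that
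$$\Big\|\sum_{i\ne I}q(T_i)z_{y_i}\Big\|_\infty+|\mu|\le K\omega,\qquad K=\frac{5\Lambda k}{\delta}(1+\sqrt B)+\Big(\frac{5\Lambda Bk^3}{\delta}\Big)^{1/2}+\sqrt B.$$
Take the least even $R$ with $Rs>\log(4K)$, which is at most $C_\delta\kappa\log(kB)$. Then $K\omega<\tilde q(T_I)/2$, so the norm in the display is less than $q(T_I)/2$. Now apply (2). ∎

**Lemma 3 (Rational step).** *For integers $L,s\ge1$, let*
$$U(x)=\prod_{l=-L}^L(x+2^l)^{2s},\qquad S(x)=\frac{U(x)}{U(x)+U(-x)}.$$
*The denominator is positive and has degree $2s(2L+1)$. Moreover, $0\le S\le1$ and $S(-x)=1-S(x)$, with $S\ge\frac12$ on $[0,\infty)$ and $S\ge1-9^{-s}$ on $[2^{-L},2^L]$.*

*Proof.* The polynomials $U(x)$ and $U(-x)$ are nonnegative and have no common zero. For $x\ge0$, every ratio $|2^l-x|/(2^l+x)$ is at most $1$. For $x\in[2^{-L},2^L]$, one of them is at most $1/3$. ∎

### A.2 Proof of Theorem 1

**Part (i).** Set
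$$\alpha=N^{-1/100},\quad \tau=N^{-0.666},\quad q=\frac2{\alpha N},\quad n=\lceil3H\rceil+3,\quad d=\lfloor H/6\rfloor,$$
and write $\beta(\rho)=(1-|\rho|)/(1+|\rho|)$.

*Step 1: choose test points.* We claim that there are unit vectors $x_1,\dots,x_N\in\mathbb R^n$ with
$$\frac1{N^2}\sum_{i,l}q^{\beta(\langle x_i,x_l\rangle)}\le\tau.\tag{3}$$
The function $\beta(\rho)-\frac32\log(1-\rho^2)$ is convex on $[0,1)$, and its derivative vanishes at $\rho=1/3$. Its minimum is therefore $\frac12+\frac32\log\frac98>0.6766$. Also $q^\beta\le2N^{0.01}N^{-\beta}$ and $(n-3)/2\ge3H/2$. For independent uniform points, the left side of (3) thus has expectation at most $N^{-1}+2nN^{-0.6666}$. This is below $\tau$ for large $k$.

*Step 2: choose the law.* By the binomial theorem,
$$\binom{n+d}d\le(19/18)^n19^d\le(19/18)^4N^{0.653},$$
because $3\log\frac{19}{18}+\frac16\log19<0.653$. On the other hand, $\alpha/\tau=N^{0.656}$. So for large $k$ there is a set $\mathcal C$ with $|\mathcal C|\ge\alpha N/2$ that satisfies the conclusion of Lemma 1 at these points. Let $Q$ be uniform on $\mathcal C$, so that $Q(y)\le q$.

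*Step 3: restrict the generator.* Let $g$ have degree at most $d$ in $m$ variables, and let
$$w=1-\operatorname{TV}(P_g,Q)=\sum_{y\in\mathcal C}\min\{P_g(y),Q(y)\}.$$
For $y\in\mathcal C$, choose a set $E_y\subseteq\{h\circ g=y\}$ of Gaussian measure $\min\{P_g(y),Q(y)\}$. Let $\Gamma$ be an $m\times n$ matrix of independent standard Gaussians, and let $\mu(y)$ be the fraction of indices $i$ with $\Gamma x_i\in E_y$. Then $\mathbb E\sum_y\mu(y)=w$.

The vectors $\Gamma x_i$ and $\Gamma x_l$ are standard Gaussian with cross-covariance $\rho I_m$, where $\rho=\langle x_i,x_l\rangle$. By hypercontractivity (Nelson, 1973), two such vectors both lie in a set of Gaussian measure $v$ with probability at most $v^{2/(1+|\rho|)}=v^{1+\beta(\rho)}$. With (3), this gives $\mathbb E\sum_y\mu(y)^2\le w\tau$.

Since $\min\{u,\tau\}\ge u-u^2/(4\tau)$, we obtain
$$\mathbb E\sum_{y\in\mathcal C}\min\{\mu(y),\tau\}\ge\tfrac34w.$$
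For every $\Gamma$, the map $f(x)=g(\Gamma x)$ has degree at most $d$, and $\mu\le\nu_f$. By Step 2, the sum is always less than $6\alpha$. Hence $w\le8\alpha$.

**Part (ii).** Let $n$ be the least even integer with $n\ge\frac12\log(2N/\delta)$. We apply Lemma 2, with error $\delta/2$, to $T\sim\mathcal N(0,1)$, $a=2\sqrt n$ and $p=\mathrm{He}_n/\mathrm{He}_n(a)$. Here $\mathrm{He}_n$ is the monic Hermite polynomial, with $\mathbb E\,\mathrm{He}_n(T)^2=n!$. If $\phi$ is the Gaussian density, the usual tail bounds give
$$\phi(a)/a\le\tau\le e^{-2n}\le\delta/(2N).$$

For $x\ge a$, the ratios $r_j=\mathrm{He}_{j+1}(x)/\mathrm{He}_j(x)$ satisfy $r_0=x$ and $r_j=x-j/r_{j-1}$. By induction, $r_j\ge\frac12(x+\sqrt{x^2-4j})$ for $j<n$. In particular $\mathrm{He}_n'=n\,\mathrm{He}_{n-1}$ is positive on $[a,\infty)$, which gives condition 1. At $x=a$ we obtain
$$\mathrm{He}_n(a)\ge n^{n/2}\exp\Big\{n\int_0^1\log(1+\sqrt u)\,du\Big\}=(ne)^{n/2}.$$
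Therefore $\mathbb Ep(T)^2\le n!/(ne)^n\le e\sqrt n\,e^{-2n}\le14n\tau$, which is condition 2 with $B=14n$. With $u=a\sinh v$, the conditional density of $V$ is $2\phi(a)ue^{-u^2/2}/\tau\le2a$. So condition 3 holds with $\kappa=2a$.

Given $Q$, choose $y_1,\dots,y_M$ so that the frequency of each outcome $y$ is within $1/M$ of $Q(y)$. Take $m=M$ and $g(\varepsilon)=\sum_iq(\varepsilon_i)z_{y_i}$. The index $I$ is uniform, so $\operatorname{TV}(P_g,Q)\le\delta/2+N/M\le\delta$. The degree is
$$n+O\big(\sqrt n\log(kn)\big)=H/2+O(\sqrt H\log H).\qquad∎$$

### A.3 Proof of Theorem 2

**Lower bound.** Suppose that $D_m(\delta)\le d$. Let $\alpha=(1-\delta)/12$ and $\tau=2/(\alpha N)$. Draw $\mathcal C$ as in Lemma 1 and, independently, $M=N^2$ standard Gaussian points in $\mathbb R^m$.

With probability $1-o(1)$ we have $|\mathcal C|\ge1/\tau$. Choose a generator $g$ of degree at most $d$, depending only on $\mathcal C$, whose law is within $\delta+\alpha$ of the uniform law on $\mathcal C$. Since $\mathbb E\operatorname{TV}(\nu_g,P_g)\le\sqrt{N/M}$, with probability $1-o(1)$,
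$$\sum_{y\in\mathcal C}\min\{\nu_g(y),\tau\}\ge1-\delta-2\alpha=10\alpha.$$
For large $k$, Lemma 1 then forces $k^2\binom{m+d}d\log(3N^2)\ge\alpha^2N$. We have $\binom{m+d}d\le(e(1+d/m))^m$ and $m\ge\sqrt H$. Taking $m$th roots gives $1+d/m\ge N^{1/m}/3$ for large $k$.

If $N^{1/m}\ge6$, it follows that $d\ge mN^{1/m}/6$. Otherwise $m(N^{1/m}-1)\le3H$, and Theorem 1 gives $d>H/6$. In both cases the bound holds with $c=1/18$.

**Upper bound.** Since $m(N^{1/m}-1)\ge H$ and noise coordinates may be ignored, it suffices to obtain degree $O(mN^{1/m})$ when $\sqrt H\le m\le H$.

*Step 1: verify the conditions of Lemma 2.* Let $T$ be a coordinate of a uniform unit vector in $\mathbb R^m$. The angle $\varphi=\arccos|T|$ has density $c_m\sin^{m-2}\varphi$ on $[0,\pi/2]$. Set $J=\lceil10N^{1/m}\rceil$, $\theta=\pi/(2J)$ and $a=\cos\theta$. Then
$$\frac{c_m\sin^{m-1}\theta}{m-1}\le\tau\le\theta^{m-1}.$$
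Since $\theta\le N^{-1/m}/6$ and $N^{1/m}\le e^m$, we have $N\tau\le6(e/6)^m\to0$.

Let $\ell$ be the least even integer with $2\ell\ge m$, and define
$$p(\cos\varphi)=\Big(\frac{\sin\theta\,\sin J\varphi}{\sin\varphi}\Big)^{\ell}.$$
This is an even polynomial of degree $\ell(J-1)$, with $p(a)=1$. Its zeros are real and at most $\cos2\theta$, which gives condition 1. Condition 2 holds with $B=m$, because
$$\mathbb E[p(T)^2;|T|\le a]\le c_m\sin^m\theta\int_\theta^{\pi/2}\frac{d\varphi}{\sin^2\varphi}\le c_m\sin^{m-1}\theta\le m\tau.$$
With $u=\cot\theta\sinh v$, the conditional density of $V$ is
$$\frac{c_m\sin^{m-2}\theta}{\tau}\,u(1-u^2)^{(m-3)/2}\le\frac{m}{\sin\theta\sqrt{m-3}}\le2J\sqrt m.$$
Lemma 2, with error $\delta/2$, therefore gives a polynomial $q$ of degree $\ell(J-1)+O(J\sqrt m\log(km))$. For large $k$ this is at most $mJ$.

*Step 2: build the generator.* Draw uniform unit vectors $u_1,\dots,u_M$ and outcomes $y_1,\dots,y_M\sim Q$, all independently. Put
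$$T_i=\frac{\langle u_i,\varepsilon\rangle}{\|\varepsilon\|},\qquad g(\varepsilon)=\|\varepsilon\|^{\deg q}\sum_iq(T_i)z_{y_i}.$$
This is a polynomial of degree at most $\deg q$, because $q$ is even. Let $Y'=y_I$ if $|T_I|>a$, and otherwise let $Y'$ be a fresh draw from $Q$. Given $\varepsilon$ and the $y_i$, the $T_i$ are independent copies of $T$. Hence $\mathbb P(h(g(\varepsilon))\ne Y')\le\delta/2$.

Let $w_i=\mathbb P_\varepsilon(I=i,|T_i|>a)$, which is at most $\tau$. Given the $u_i$ and $y_i$, the probability of $Y'=y$ differs from $Q(y)$ by $\sum_iw_i(\mathbf 1\{y_i=y\}-Q(y))$. This difference has mean square at most $\tau Q(y)$. Summing over $y$ gives
$$\mathbb E\operatorname{TV}(P_g,Q)\le\delta/2+\sqrt{N\tau}\le\delta$$
for large $k$. So some realization of $g$ has the required accuracy. ∎

### A.4 Proof of Theorem 3

**Part (i).** We use the classical Sidon set $\{(x,x^3)\}$, where $x$ ranges over the field with $2^{\lfloor k/2\rfloor}$ elements. For $x\ne x'$, the sums $s=x+x'$ and $x^3+x'^3=s(s^2+xx')$ determine the pair $\{x,x'\}$. Code the bits as signs, and add a constant label if $k$ is odd. This gives a set $\mathcal C\subset\{-1,+1\}^k$ of size $2^{\lfloor k/2\rfloor}$ in which different pairs of distinct outcomes have different coordinate-wise products $y\odot y'$.

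Let $Q$ be uniform on $\mathcal C$. Suppose that a sequence of generators of degree at most $d$ has laws converging to $Q$. We show that $d\ge2^{k/2}/30$.

*Step 1: reduce to a fixed dimension.* For a generator $g$ in the sequence, let $\Gamma$ be an $m\times n$ standard Gaussian matrix. Let $\nu_\Gamma$ be the law of $h(g(\Gamma u))$ given $\Gamma$, where $u$ is a uniform unit vector. Then $\mathbb E\nu_\Gamma=P_g$.

By the Hermite expansion, a function evaluated at two $\rho$-correlated Gaussian vectors has covariance at most $|\rho|$ times its variance. Two independent uniform unit vectors satisfy $\mathbb E|\langle u,u'\rangle|\le n^{-1/2}$, so $\sum_y\operatorname{var}\nu_\Gamma(y)\le n^{-1/2}$. Fix $n=256|\mathcal C|^4$. By the Chebyshev and Markov inequalities, some $\Gamma$ satisfies
$$\max_y|\nu_\Gamma(y)-P_g(y)|\le\frac1{2|\mathcal C|},\qquad\nu_\Gamma(\mathcal C^c)\le2P_g(\mathcal C^c).$$

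*Step 2: pass to the limit.* Use the stereographic coordinates $u(x)=(2x,\|x\|^2-1)/(1+\|x\|^2)$, in which $x\in\mathbb R^{n-1}$ has a fixed positive density. The functions $(1+\|x\|^2)^dg_j(\Gamma u(x))$ are polynomials of degree at most $2d$. Replace any that vanish identically by $1$, and scale each to have a coefficient vector of norm one.

Along a subsequence they converge to nonzero polynomials $G_1,\dots,G_k$, and their signs converge almost everywhere. By Step 1, $\operatorname{sign}G$ lies in $\mathcal C$ almost everywhere, and hence at every point where no $G_j$ vanishes. Every element of $\mathcal C$ occurs at some such point.

*Step 3: count irreducible factors.* Let $f$ range over the distinct real irreducible factors of $G_1\cdots G_k$, up to scalars. Let $J_f$ be the set of labels $j$ for which $f$ has odd multiplicity in $G_j$. Then $\sum_f|J_f|\le2dk$.

The points at which two distinct factors vanish form an algebraic set of codimension at least two, so its complement is connected. Near a point of the complement, at most one factor $f$ changes sign. At most two outcomes occur there, and if there are two, they differ exactly on $J_f$. Consequently, the graph on $\mathcal C$ that joins outcomes differing exactly on some $J_f$ is connected.

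This graph has at least $|\mathcal C|-1$ edges, and by the choice of $\mathcal C$ they correspond to different sets $J_f$. At most $2^{0.47k}$ sets of labels have size $k/10$ or less. Thus
$$2dk\ge\frac k{10}\big(2^{\lfloor k/2\rfloor}-1-2^{0.47k}\big),$$
which gives $d\ge2^{k/2}/30$ for large $k$.

**Part (ii).** Let $K=\lceil\sqrt{NH}\rceil$. Call the $K$ most probable outcomes *hubs* and the others *leaves*. Let $p_0$ be the least probability of a hub.

Any law supported on the hubs can be generated by cutting the range of $\varepsilon_1^2$ into at most $K$ intervals. Each label is then the sign of a polynomial of degree less than $2K$ in $\varepsilon_1$. This settles the case $p_0=0$, so assume $p_0>0$.

*Step 1: attach the leaves to hubs.* Draw $K$ uniform sign vectors $v$. A given outcome is not of the form $c\odot v$, with $c$ a hub, with probability $(1-K/N)^K<1/N$. So there is a set $\mathcal V$ of at most $K$ sign vectors such that each leaf can be written as $y=c(y)\odot v(y)$, with $c(y)$ a hub and $v(y)\in\mathcal V$. Fix one such expression for each leaf.

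*Step 2: create addresses.* Let $w=Q(\text{leaves})+p_0/2$, which is less than $1$. Every leaf has probability at most $p_0$, so $w\le Np_0$ and
$$Q(\text{leaves})\le w\big(1-\tfrac1{2N}\big).\tag{4}$$
Choose $t_0$ with $\mathbb P(\varepsilon_1^2<t_0)=w$, and put $b_0=1-\varepsilon_1^2/t_0$. We call $\{b_0>0\}$ the *window*.

Consider the three monic polynomials with simple zeros at the Gaussian median, the three quartiles and the seven octiles. At a standard Gaussian variable, their signs are independent and uniform. Applying them to $\varepsilon_2,\dots,\varepsilon_k$ supplies $n=2k+2$ polynomials $b_1,\dots,b_n$, of degree at most seven, with independent uniform signs. With $S$ from Lemma 3, define for each *address* $a\in\{-1,+1\}^n$
$$\chi_a=\prod_{l=1}^nS(a_lb_l),\qquad\psi_a=S(b_0)\chi_a^2.$$
The $\chi_a$ are nonnegative and sum to one.

Let $\mathcal G_a$ be the event that $b_0$ and all the $a_lb_l$ lie in $[2^{-L},2^L]$. These events are disjoint. The density of $|\varepsilon_1|$ is decreasing, so $\mathbb P(b_0\ge2^{-L})\ge w(1-2^{-L})$. For $l\ge1$, the probability that $|b_l|\notin[2^{-L},2^L]$ is $O(2^{-L})$. By independence of the noise coordinates,
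$$\mathbb P(\mathcal G_a)\ge w2^{-n}\big(1-O(k2^{-L})\big).$$
Choose $L=O(k)$ so that this is at least $\gamma:=w2^{-n}(1-\frac1{4N})$. Choose $s=O(\log k)$ so that $(1-9^{-s})^{2n+1}>3/4$. Then $\psi_a>3/4$ on $\mathcal G_a$.

Give the leaves disjoint sets $A_y$ of $\lceil Q(y)/\gamma\rceil$ addresses. There are enough, because by (4) and $2^n=4N^2$ the total is at most $2^n(1-\frac1{4N})+N=2^n$.

*Step 3: define the flips.* Introduce a parameter $\theta_y\in[0,1]$ for each leaf. For each hub $c$ and each $v\in\mathcal V$, set
$$f_c=\frac12-\sum_{y:\,c(y)=c}\ \sum_{a\in A_y}\psi_a,\qquad \tilde f_v=\frac34-\sum_{y:\,v(y)=v}\theta_y\sum_{a\in A_y}\psi_a.$$
For any nonempty set $A$ of addresses, $\sum_{a\in A}\psi_a\le S(b_0)\max_{a\in A}\chi_a$. This has two consequences.

- If $f_c<0$, then $S(b_0)\chi_a>1/2$ for some $a\in A_y$ with $c(y)=c$.
- If $\tilde f_v<0$, then $S(b_0)\chi_a>3/4$ for some $a\in A_y$ with $v(y)=v$ and $\theta_y>0$. In that case $\psi_a>9/16$, so $f_{c(y)}<0$ as well.

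At most one address has $\chi_a>1/2$, and $S(b_0)\le1/2$ outside the window. So none of these functions is negative outside the window. Inside it, the set of negative functions is empty, or is $\{f_{c(y)}\}$, or is $\{f_{c(y)},\tilde f_{v(y)}\}$, for some leaf $y$. The last case is the event
$$E_y=\{\tilde f_{v(y)}<0\}\cap\{\chi_a>\tfrac12\text{ for some }a\in A_y\}.$$

*Step 4: match the leaf probabilities.* Each $\tilde f_v$ is a nonzero rational function, so its zero set is null and $\mathbb P(E_y)$ is continuous in $\theta$. If $\theta_y=0$, then $E_y$ is empty. If $\theta_y=1$, then $E_y$ contains $\mathcal G_a$ for every $a\in A_y$, so $\mathbb P(E_y)\ge Q(y)$. Both statements hold for all values of the other parameters.

The Poincaré–Miranda theorem (Kulpa, 1997) says that a continuous map $[0,1]^r\to\mathbb R^r$ has a zero if its $i$th component is nonpositive on the face $\theta_i=0$ and nonnegative on the face $\theta_i=1$, for every $i$. We can therefore fix $\theta$ with $\mathbb P(E_y)=Q(y)$ for all leaves.

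*Step 5: assemble the generator.* Fix a hub $c^0$, and set
$$g_j=\pi_j(\varepsilon_1)\prod_{c:\,c_j\ne c^0_j}f_c\prod_{v:\,v_j=-1}\tilde f_v,$$
where the polynomial $\pi_j$ has sign $c_j^0$ throughout the window. Up to null sets, the outcome is $y$ on $E_y$ and is a hub on the rest of the window. That remainder has probability $p_0/2$. Each hub therefore still lacks a positive amount of probability, and these amounts sum to $1-w$.

Cut the range $(t_0,\infty)$ of $\varepsilon_1^2$ into $K$ intervals with these probabilities, the first belonging to $c^0$. Choose $\pi_j$, of degree less than $2K$, to have sign $c_j$ on the interval of each hub $c$. Then $P_g=Q$.

Finally, the functions $f_c$ and $\tilde f_v$ have a common positive denominator and numerators of degree $O(nsL)=O(k^2\log k)$. Replacing them by their numerators changes no signs. The resulting polynomial has degree $O(Kk^2\log k)$, as claimed. ∎

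### A.5 Proof of Theorem 4

**Part (i).** We may assume that no two coordinates of $g$ are identical, by replacing $g_i$ with $g_i-i\xi$ and letting $\xi\downarrow0$. Then $F$ and $G$ in (1) are nonzero polynomials. Let $\delta=\operatorname{TV}(P_g,Q)$, and assume $\delta<1/36$, since otherwise there is nothing to prove.

Let $u$ be the function $\log|F/G|/\log8$, truncated to $[-1,1]$. For independent standard Gaussian vectors $\varepsilon$ and $\varepsilon'$, put
$$\varepsilon_t=\varepsilon\cos t+\varepsilon'\sin t,\qquad\Delta(t)=\mathbb E\,|u(\varepsilon_t)-u(\varepsilon)|^2.$$

*Step 1: an upper bound from the degree.* Almost surely, $F(\varepsilon_t)$ and $G(\varepsilon_t)$ are nonzero trigonometric polynomials of degree at most $3d$. Their ratio is $R(e^{it})$ for a complex rational function $R$ of degree at most $6d$. Let $U$ be $\log|R|/\log8$, truncated to $[-1,1]$. It is Lipschitz on the closed unit disk $\mathbb D$. A nonconstant $R$ takes each value at most $6d$ times, so a change of variables gives
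$$\int_{\mathbb D}|\nabla U|^2\le\frac{6d}{(\log8)^2}\int_{1/8<|\zeta|<8}\frac{dA(\zeta)}{|\zeta|^2}=\frac{24\pi d}{\log8}.$$

By the Dirichlet principle and Douglas's formula (Ahlfors, 1973, Chapter 2), every Lipschitz function on the disk satisfies
$$\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{|U(e^{is})-U(e^{it})|^2}{|e^{is}-e^{it}|^2}\,ds\,dt\le\int_{\mathbb D}|\nabla U|^2.$$
Take expectations. The process $\varepsilon_t$ is stationary, $\Delta$ is even and $|1-e^{it}|\le|t|$, so
$$\int_0^1\frac{\Delta(t)}{t^2}\,dt\le\frac{12\pi d}{\log8}\le19d.\tag{5}$$

*Step 2: a lower bound from the law.* Let $E$ and $E'$ be the sets of noise values that give the two orders in (1). Almost everywhere, $u=-1$ on $E$ and $u=1$ on $E'$. The set $E$ has probability within $\delta$ of $1/2$, and the complement of $E\cup E'$ has probability at most $\delta$.

Let $r(t)$ be the probability that exactly one of $\varepsilon$ and $\varepsilon_t$ lies in $E$. By independence, $r(\pi/2)\ge3/8$. The Hermite expansion shows that $r$ is nondecreasing on $[0,\pi/2]$. Stationarity and a union bound show that it is subadditive, as observed by Kindler and O'Donnell (2012). Hence, for $0<t\le1$,
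$$r(t)\ge\frac{r(\pi/2)}{\lceil\pi/(2t)\rceil}\ge\frac t9.$$
It follows that $\Delta(t)\ge4(t/9-2\delta)\ge2t/9$ for $36\delta\le t\le1$. Substituting in (5) gives $\delta>0$ and $\frac29\log\frac1{36\delta}\le19d$. Therefore $\delta\ge e^{-86d}/36$.

**Part (ii).** Let $Q$ be the target, and list the outcomes as $y_1,\dots,y_N$. Let $\mathcal K$ be the compact convex set of laws $Q'$ with $\|Q'-Q\|_\infty\le p_0/2$. For $Q'\in\mathcal K$, let $t_1<\dots<t_{N-1}$ cut the line into intervals of Gaussian measure $Q'(y_1),\dots,Q'(y_N)$. These points depend continuously on $Q'$ and satisfy $|t_l|\le\sqrt{2\log(1/p_0)}$. With $S$ from Lemma 3, define
$$g_{Q'}(\varepsilon)=z_{y_1}+\sum_{l=1}^{N-1}(z_{y_{l+1}}-z_{y_l})\,S(\varepsilon-t_l).$$

Since $N\le1/p_0$, we can choose $L=O(\log(1/p_0))$, the same for all $Q'$, so that every $|\varepsilon-t_l|$ lies in $[2^{-L},2^L]$ outside an event of probability $p_0/2$. Choose $s=O(\log N)$ with $Nk9^{-s}<1/2$. Outside that event, (2) shows that the outcome is $y_l$ when $\varepsilon$ lies in the $l$th interval. Thus $\|P_{g_{Q'}}-Q'\|_\infty\le p_0/2$.

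The coordinates of $g_{Q'}$ are distinct rational functions, so ties have probability zero and $P_{g_{Q'}}$ is continuous in $Q'$. The map
$$Q'\mapsto Q+Q'-P_{g_{Q'}}$$
is therefore continuous from $\mathcal K$ to itself. By Brouwer's theorem it has a fixed point, at which $P_{g_{Q'}}=Q$. Multiplying $g_{Q'}$ by its $N-1$ positive denominators gives a polynomial with the same law and degree $O(NsL)=O(N\log N\log(1/p_0))$. ∎
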